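# Global optimization of factorable functions of fixed length in almost linear time

Claude

*Autonomous unpublished manuscript*

**Abstract** A geometric branch-and-bound method with rate of convergence $p$ needs $O(\varepsilon^{-n/p})$ iterations in dimension $n$. If $p$ is increased by means of Taylor expansions, the bounds become expensive, and the dimension remains in the exponent of the total runtime. We show that this coupling of dimension and accuracy can be avoided. Consider a function on a box which is built from $m$ arithmetic operations, square roots, absolute values, minima, maxima, exponentials, logarithms, arctangents, sines, and cosines. Assume that the data have $L$ bits, that all intermediate values are bounded by $2^L$, that divisors, arguments of logarithms, and values of exponentials stay $2^{-L}$ away from zero, and that the arguments of sines and cosines are bounded by $2^m$. Then an $\varepsilon$-optimal point and a valid lower bound can be computed deterministically with $2^{m^{O(1)}}(L+\log(1/\varepsilon))^{1+o(1)}$ bit operations. Neither differentiability nor non-degeneracy is assumed. The result extends to constraints with a feasibility tolerance and, with a larger factor depending on $m$, to min-max problems with any number of alternations.

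## 1 Introduction

Non-convex problems with few variables are commonly solved by geometric branch-and-bound methods. In location theory, such methods were developed by Hansen et al. (1985), Plastria (1992), and Drezner and Suzuki (2004). Since McCormick (1976), the standard input of general purpose methods has been a ***factorable function***, i.e. a finite composition of elementary operations.

Schöbel and Scholz (2010) compared such methods by the ***rate of convergence*** $p$ of their bounds. They proved that $O(\varepsilon^{-n/p})$ iterations suffice for an accuracy of $\varepsilon$ in dimension $n$, and they constructed bounds of every rate $p$ from Taylor expansions. The cost of the bounds, and with it the total runtime, was left for further research. Near a non-degenerate minimizer far fewer boxes are needed, see Du and Kearfott (1994) and Wechsung et al. (2014), but these estimates depend on the conditioning of the instance. In the worst case, a large $p$ moves the work from the iterations into the bounds, and about $\log^n(1/\varepsilon)$ Taylor coefficients are needed even for the best $p$. Methods that approximate the objective by one polynomial of high degree, such as that of Safey El Din et al. (2025), also handle a number of coefficients with the dimension in the exponent.

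For polynomial problems, dimension and accuracy can be separated, see Renegar (1992a, b). Much less is known once transcendental operations occur. Decidability of the real exponential field is known only under Schanuel's conjecture (Macintyre and Wilkie 1996), while bounded sentences can be decided up to a tolerance (Gao et al. 2012). Fast algorithms exist for special classes, for example certain scalar equations (Ye 1994; Rojas and Ye 2005) and polynomials or systems with $n+2$ monomials (Pébay et al. 2009; Rojas 2024). The work closest to ours is that of Bates and Sottile (2011), who turned the generalized Rolle theorem of Khovanskii (1991) into a continuation method for generic sparse polynomial systems. They bound the number of curves to be traced rather than the cost of tracing them.

In this paper we separate dimension and accuracy for factorable functions. Let $f$ consist of $m$ operations, let $L$ bound the bit size of the data and the binary order of magnitude of the intermediate values as in Definition 3, and let the arguments of sines and cosines be bounded by $2^m$. With $B=L+\lceil\log(1/\varepsilon)\rceil$, Theorem 11 minimizes $f$ over a box to accuracy $\varepsilon$ in time

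$$2^{m^{O(1)}}\cdot B^{1+o(1)},$$

where the $o(1)$ term does not depend on $m$. For fixed $m$ this is almost the time needed to write down the answer. We are not aware of an earlier bound for this class that is polynomial in $B$ with an exponent independent of the dimension. The factor depending on $m$ is very large, so the result is a theoretical one.

Like Khovanskii, we remove one transcendental term at a time and obtain a curve. The new step is that the curve is never traced. We cut it into boundedly many arcs on which Newton's method admits a scale invariant estimate, and we locate each solution by counting arcs above only $O(\log B)$ parameter values. The recursion therefore multiplies factors $\log B$ instead of factors $B$.

Sect. 2 collects notations and known tools, and Sect. 3 discusses the cost of Taylor bounds. Sect. 4 presents a search procedure for scalar functions, which is applied to systems of equations in Sect. 5. The main result is proved in Sect. 6 and extended to min-max problems in Sect. 7. Conclusions follow in Sect. 8.

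## 2 Notations and basic concepts

**Notation 1** A ***box*** $X=X_1\times\cdots\times X_n$ is a product of compact intervals, which may be single points. Its Euclidean diameter is $\delta(X)$. A ***$b$-bit number*** is an integer multiple of $2^{-b}$ of absolute value at most $2^b$, and a ***$b$-bit box*** has such numbers as endpoints. We always assume $b,L\ge2$. Time is measured in bit operations, $\log$ is the binary and $\ln$ the natural logarithm, and $c$ denotes absolute constants.

**Notation 2** Following Schöbel and Scholz (2010), a ***bounding operation*** for $f:X\to\mathbb R$ assigns to subboxes $Y$ a number $LB(Y)\le\min_Y f$ and a point $P(Y)\in Y$. It has the ***rate of convergence*** $p$ if $f(P(Y))-LB(Y)\le C\,\delta(Y)^p$ with $C$ independent of $Y$.

**Definition 3** A ***factorable function of length*** $m$ is given by a sequence $v_1,\dots,v_m=f$. Here $v_i=x_i$ for $i\le n$, and every further $v_i$ is a constant or arises from earlier members by one of the operations

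$$+,\ -,\ \times,\ /,\ \sqrt{\cdot},\ |\cdot|,\ \min,\ \max,\ \exp,\ \ln,\ \arctan,\ \sin,\ \cos .$$

It has ***size*** $L$ on an $L$-bit box $X$ if its constants are $L$-bit numbers and the following holds everywhere on $X$.

(a) All $v_i$ are defined and $|v_i|\le2^L$.

(b) Divisors, arguments of $\ln$, and values of $\exp$ have absolute value at least $2^{-L}$.

(c) Arguments of $\sin$ and $\cos$ have absolute value at most $2^m$.

A valid $L$ is part of the input. Arguments of square roots may vanish, so Euclidean distances are covered. Internally we work with a smaller class of smooth functions.

**Definition 4** Let $r(s)=1/(1+s^2)$. A ***transcendental term*** on $\mathbb R^N$ is a function $\psi(x_i)$ with $\psi(s)=\arctan s$ or $\psi(s)=\ln(1+s^2)$. Fix $k\le2N$ distinct such terms. An ***elementary polynomial*** is a polynomial in these terms, in $x_1,\dots,x_N$, and in $r(x_1),\dots,r(x_N)$. The set $\mathcal E(N,k,d,b)$ consists of those with degree at most $d$ and $b$-bit coefficients, where $d\ge2$.

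**Notation 5** A constant is ***admissible*** if it depends only on $N$ and $d$ and is at most $d^{(2N)^c}$. In statements about elementary polynomials, $O(\cdot)$ hides admissible factors. For a power of two $\eta\le1/2$, the notation $\eta'\ll\eta$ means that $\eta'=\eta^C$ with an admissible integer $C$ which is large enough for the subsequent estimates.

Each construction below uses a fixed number of such choices, starting from $2^{-b}$. All numbers chosen in this way are therefore of the form $2^{-O(b)}$.

We have $r'=-2sr^2$ and $\psi'\in\{r,2sr\}$. In particular, $|\psi'|\le1$ and $|\psi(s)|\le|s|$. Hence the partial derivatives of $h\in\mathcal E(N,k,d,b)$ belong to $\mathcal E(N,k,d+2,O(b))$, and $h$ and its derivatives of fixed order are bounded by $2^{O(b)}$ for $\|x\|\le2^{O(b)}$.

We use three known results.

**(K1)** A subset of $\mathbb R^N$ defined by a system of at most $10N$ equations and inequalities in elementary polynomials of degree $d$, with arbitrary real coefficients, has an admissible number of connected components. In particular, a square system has an admissible number of non-degenerate zeros. This is Khovanskii's bound, see Khovanskii (1991) and Gabrielov and Vorobjov (2004). It applies because the $r(x_i)$ and the transcendental terms form a Pfaffian chain on $\mathbb R^N$ of order at most $3N$ and degree at most $3$.

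**(K2)** A function in $\mathcal E(N,k,d,b)$ can be evaluated at a point with $b$-bit coordinates up to an error of $2^{-b}$ in time $O(b\log^cb)$. This follows from Brent (1976).

**(K3)** Let a finite subset of $\mathbb R^N$ be defined by $N+1$ polynomial conditions of admissible degree with $b$-bit coefficients. In time $O(b\log^cb)$ one can compute $O(1)$ points which include a $2^{-b}$-approximation of each of its elements. Indeed, the quantifier elimination of Renegar (1992a) describes each coordinate projection within this time by $O(1)$ non-zero univariate polynomials of degree $O(1)$ with $O(b)$-bit coefficients. The projection is finite and thus consists of roots of these polynomials. We approximate the roots of their square-free parts as in Sagraloff and Mehlhorn (2016) and form the Cartesian product.

We also need the usual quantitative inverse function theorem.

**Lemma 1** *Let $F:\mathbb R^N\to\mathbb R^N$ be smooth and $A\ge2$. Assume that $\|DF\|,\|D^2F\|\le A$ on the unit ball around $x$ and that $|\det DF(x)|\ge1/A$. Put $\sigma=A^{-N}$ and $\rho=\sigma/(2A)$.*

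*If $\|F(x)\|\le\sigma\rho/2$, then $F$ has exactly one zero within distance $\rho$ of $x$. It is non-degenerate and lies within distance $2\|F(x)\|/\sigma$ of $x$.*

*Proof* The smallest singular value of $DF(x)$ is at least $\sigma$. On the ball of radius $\rho$ around $x$, the derivative of $y\mapsto y-DF(x)^{-1}F(y)$ therefore has norm at most $1/2$. This map moves $x$ by at most $\|F(x)\|/\sigma\le\rho/2$, so Banach's fixed point theorem applies. □

## 3 Discussion of known bounds

The general bounding operation of Schöbel and Scholz (2010) expands $f$ at the lower corner $\ell$ of $Y$. For $p\ge2$ and numbers $L_\alpha\le\min_Y\partial^\alpha f$, it takes $LB(Y)=\min_YM$ with

$$M(x)=\sum_{|\alpha|\le p-2}\frac{\partial^\alpha f(\ell)}{\alpha!}(x-\ell)^\alpha+\sum_{|\alpha|=p-1}\frac{L_\alpha}{\alpha!}(x-\ell)^\alpha .$$

A box is discarded once $LB(Y)+\varepsilon$ is at least the best known objective value. The following example shows that no choice of $p$ removes the dimension from the exponent.

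*Example 1* Let $n\ge2$, $X=[0,\frac1{4n}]^{n-1}\times[1,\frac32]$, and

$$f(x)=\big(x_n-\exp(x_1+\dots+x_{n-1})\big)^2 .$$

Then $\partial_i^pf\ge1$ on $X$ for $i<n$. By Taylor's formula,

$$f(x)-M(x)=\sum_{|\alpha|=p-1}\frac{p-1}{\alpha!}(x-\ell)^\alpha\int_0^1(1-s)^{p-2}\big(\partial^\alpha f(\ell+s(x-\ell))-L_\alpha\big)\,ds .$$

All summands are non-negative on $Y$. For $\partial^\alpha=\partial_i^{p-1}$ with $i<n$, the last factor is at least $s(x_i-\ell_i)$. Hence $f(x)-M(x)\ge(x_i-\ell_i)^p/p!$.

A discarded box has $LB(Y)\ge-\varepsilon$. Every zero of $f$ in it thus satisfies $x_i-\ell_i\le p\,\varepsilon^{1/p}$ for all $i<n$. The zeros form a graph over $[0,\frac1{4n}]^{n-1}$, so at least $(4np)^{1-n}\varepsilon^{-(n-1)/p}$ boxes are needed. Each polynomial $M$ has at least $p^n/n!$ coefficients. For fixed $n$ and any $p$, the total number of coefficients is therefore at least of the order

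$$\max\{\varepsilon^{-(n-1)/p},\,p^n\}\ \ge\ \left(\frac{\log(1/\varepsilon)}{2\log\log(1/\varepsilon)}\right)^n\qquad(\varepsilon\le1/4).$$

## 4 A search procedure for scalar functions

We combine binary search and Newton's method, in the spirit of Renegar (1992b) and Ye (1994). In our application the Newton iterate will be known only as one of several candidates.

Let $J=(\alpha,\beta)$, and let $\varphi\in C^2(J)$ satisfy $\varphi'>0$ and $\varphi(t^*)=0$. Let $\Lambda$ be a translate of $\theta\mathbb Z$. A ***query*** at $s\in\Lambda\cap J$ tells whether $s\ge t^*$. It also returns at most $K$ numbers, one of which is within $\theta$ of $s-\varphi(s)/\varphi'(s)$.

**Lemma 2** *Suppose that numbers $H\ge2$ and $0<\eta\le1$ are known such that*

$$\left|\frac{\varphi''(s)}{\varphi'(s)}\right|\le\frac H{\operatorname{dist}(s,\partial J)}\quad\text{for all } s\in J, \tag{1}$$

*$\operatorname{dist}(t^*,\partial J)\ge\eta$, $\beta-\alpha\le1/\eta$, and $\theta\le\eta/(400H)$.*

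*Then $t^*$ can be found up to an error of $8\theta$ with at most $c\,(\log H+K\log\log(1/\theta))$ queries.*

*Proof* We maintain a bracket, i.e. an interval with endpoints in $\Lambda\cap J$ that contains $t^*$. Its length is denoted by $\lambda$.

Put $\ell=(\beta-\alpha)/2$, and let $j_0$ be minimal with $2^{-j_0}\ell\le\eta/2$. Consider the points $\alpha+2^{-j}\ell$ and $\beta-2^{-j}\ell$ for $0\le j\le j_0$. The interval between two neighbouring points is as long as its distance from $\partial J$, and this distance exceeds $\eta/4$. We round the points to $\Lambda$ and perform a binary search, generating only the points that are queried. This takes at most $c\log\log(1/\theta)$ queries. It yields a bracket at a distance $\Delta\ge\eta/5$ from $\partial J$ with $\lambda\le2\Delta$.

On this bracket, $|\varphi''/\varphi'|\le\kappa:=H/\Delta$. Since $\theta\le\Delta/(80H)$, another $\lceil\log H\rceil+6$ bisection steps give $\kappa\lambda\le1/16$.

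Now let $s$ be an endpoint of the bracket. By the mean value theorem, there is an $s'$ in the bracket with

$$\left|s-\frac{\varphi(s)}{\varphi'(s)}-t^*\right|=|s-t^*|\left|1-\frac{\varphi'(s')}{\varphi'(s)}\right|\le\lambda\big(\exp(\kappa\lambda)-1\big)\le2\kappa\lambda^2 .$$

Thus one of the numbers $v$ returned at $s$ satisfies $|v-t^*|\le e:=2\kappa\lambda^2+\theta$. For every returned $v$, we query the two points of $\Lambda$ just outside $[v-e,v+e]$, provided that they lie in the bracket, and shrink the bracket accordingly. After at most $2K+1$ queries its length is at most

$$4\kappa\lambda^2+4\theta\le\max\{8\kappa\lambda^2,\,8\theta\}.$$

As long as the length exceeds $8\theta$, each such round therefore replaces $8\kappa\lambda\le1/2$ by at most its square. Since $\kappa\ge\eta\ge\theta$, at most $c\log\log(1/\theta)$ rounds are needed. □

## 5 Systems of equations

**Definition 6** Let $F\in\mathcal E(N,k,d,b)^N$. A zero $x$ of $F$ is ***$b$-regular*** if $\|x\|\le2^b$ and $|\det DF(x)|\ge2^{-b}$.

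A ***candidate list*** consists of $O(1)$ points with $O(b)$-bit coordinates and contains a $2^{-b}$-approximation of every $b$-regular zero. It is a ***solution list*** if its entries are $2^{-b}$-approximations of pairwise distinct non-degenerate zeros which include all $b$-regular ones.

We make no assumption on the remaining zeros. They may be degenerate or form sets of positive dimension.

### 5.1 From candidates to solutions

**Lemma 3** *A solution list for the parameter $b$ can be computed in time $O(b\log^cb)$ from a candidate list for a suitable parameter $b'=O(b)$.*

*Proof* Let $A=2^{O(b)}$ with $A\ge2^{b+2}$ bound $DF$ and $D^2F$ for $\|x\|\le2^b+2$. Take $\sigma$ and $\rho$ from Lemma 1, and let $\omega=2^{-b'}\ll2^{-b}$. An $\omega$-approximation $\tilde x$ of a $b$-regular zero satisfies

$$\|\tilde x\|\le2^b+1,\qquad\|F(\tilde x)\|\le A\omega,\qquad|\det DF(\tilde x)|\ge2^{-b-1}.$$

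Using (K2), we keep all candidates with these properties, and only candidates which have them with the last two bounds relaxed by a factor of two.

By Lemma 1, each point we keep has a non-degenerate zero within distance $e=4A\omega/\sigma$ and no other zero within distance $\rho$. We may assume $e\le2^{-b}$ and $3e<\rho$. Two points then belong to the same zero if and only if their distance is at most $2e$, so duplicates can be removed. □

By (K1), the length of a solution list is admissible, however many candidates were used.

### 5.2 Removing one transcendental term

Let $k\ge1$, and suppose that solution lists can be computed for systems with $k-1$ terms. We refer to this as a ***recursive call***. Let $\psi(x_i)$ be the last term, introduce a new variable $y$, and write

$$z=(x,y),\qquad F(x)=G(x,\psi(x_i)),\qquad u(z)=y-\psi(x_i),$$

where $G\in\mathcal E(N+1,k-1,d,b)^N$. For a smooth function $h$ define

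$$[h]=\det D(G,h).$$

This is the derivative of $h$ along a vector field which is tangent to the level sets of $G$. Since $\nabla u$ is rational, $[u]$ contains only the first $k-1$ terms. This is Khovanskii's observation.

Fix a $b$-regular zero $x^*$ of $F$, and put $z^*=(x^*,\psi(x_i^*))$. We will make several choices which depend on $x^*$. Each is taken from a known set of admissible cardinality, and the algorithm will try all of them.

A Schur complement shows that $[u](z^*)=\det DF(x^*)$. Moreover, $[u]=[y]-\psi'(x_i)[x_i]$ and $|\psi'|\le1$. We can therefore choose a function $t\in\{\pm x_i,\pm y\}$ with $[t][u]\ge2^{-2b-1}$ at $z^*$. Put $t^*=t(z^*)$, $R=2^{b+2}$, and

$$q_1=[t]\,[u]\,(R^2-\|z\|^2),\qquad S=\{z:\ G(z)=0,\ \|z\|\le R,\ q_1(z)\ge1\}.$$

Since $\|z^*\|\le2^{b+1}$, we have $q_1(z^*)\ge6$.

On the compact set $S$ we have $[t][u]\ge R^{-2}$, so both factors have absolute value at least $2^{-O(b)}$. Near $S$, the set $\{G=0\}$ is thus a smooth curve with local parameter $t$. We write

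$$h'=[h]/[t]$$

for the derivative along this curve. An ***arc*** is a piece $\gamma$ of the curve, parametrized by $t(\gamma(s))=s$.

On $S$ we have $u'>0$, and we define

$$q_2=(\ln u')''.$$

Both functions have the form $q_j=g_j/h_j$ with $g_j,h_j\in\mathcal E(N+1,k-1,cNd,O(b))$, where $h_1=1$ and $h_2=[u]^2[t]^5$. Choose $A=2^{O(b)}$ such that $q_1$ has the Lipschitz constant $A$ for $\|z\|\le R+1$ and

$$|[t]|,\ |h_2|,\ u'\ge1/A\qquad\text{and}\qquad u',\ |q_1'|,\ \|z'\|\le A\qquad\text{on } S. \tag{2}$$

Since $q_1$ vanishes for $\|z\|=R$, an arc can leave $S$ only where $q_1=1$. This gives the following continuation property.

**(C)** If $z\in S$ and $q_1(z)\ge2$, then the arc through $z$ exists and stays in $S$ for $|s-t(z)|\le1/A$.

Let $K$ be an admissible power of two which is a valid bound in (K1) for all systems in this subsection. In particular, $S$ has at most $K$ points with a given value of $t$. For compact $E\subset S$ and smooth $q$, the change of variables formula reads

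$$\int_{\mathbb R}\#\{z\in E:q(z)=a\}\,da=\int_{-R}^R\ \sum_{z\in E,\ t(z)=s}|q'(z)|\,ds. \tag{3}$$

We first select levels at which the curve will be cut. Let $\eta\ll2^{-b}$.

**Lemma 4** *There are $a_1\in\{2+l/K:0\le l\le K\}$ and $a_2\in\{l/(KR^2):0\le l\le K\}$, with integer $l$, such that for $j=1,2$*

$$z\in S\ \text{ and }\ |q_j(z)-a_j|\le\eta\qquad\text{imply}\qquad|q_j'(z)|>\eta. \tag{4}$$

*Proof* By (K1), the image of $\{z\in S:|q_j'(z)|\le\eta\}$ under $q_j$ is a union of at most $K$ intervals. By (3), each has length at most $2RK\eta$. Enlarged by $\eta$ on both sides, it is still shorter than $1/(KR^2)$ and contains at most one of the $K+1$ possible levels. Hence one level lies in none of the enlarged intervals. □

Fix such levels. A ***breakpoint*** is one of the numbers $\pm R$ or a value $t(z)$, where $z\in S$ and $q_j(z)=a_j$ for some $j$. Such a point $z$ is a zero of $(G,\,g_j-a_jh_j)$ with Jacobian determinant $[t]h_jq_j'$. By (2) and (4), it is $O(b)$-regular. There are thus finitely many breakpoints, and two recursive calls yield a list $\mathcal T$ of $O(1)$ numbers containing an $\eta$-approximation of each of them.

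If $t^*$ is within $3\eta$ of a breakpoint, then $\mathcal T$ already contains a $4\eta$-approximation of $t^*$. For the next two lemmas, assume that this is not the case. Choose the approximations $\tilde\alpha,\tilde\beta\in\mathcal T$ of the two breakpoints next to $t^*$, and put

$$J=(\tilde\alpha+\eta,\ \tilde\beta-\eta),\qquad\Omega=\{z\in S:q_1(z)>a_1\}.$$

Then $J\subset(-R,R)$ contains $t^*$ and no breakpoint, and $\operatorname{dist}(t^*,\partial J)\ge\eta$. For $s\in J$ define

$$\chi(s)=\#\{z\in\Omega:\ t(z)=s,\ u(z)\ge0\},\qquad\nu=\chi(t^*)\in\{1,\dots,K\}.$$

**Lemma 5** *The arc $\gamma$ through $z^*$ is defined on $J$ and lies in $\Omega$ there. The function $\varphi=u\circ\gamma$ satisfies (1) with $H=O(b)$. Moreover, for $s\in J$ we have $s\ge t^*$ if and only if $\chi(s)\ge\nu$.*

*Proof* Consider the arc through any point of $\Omega$ above $J$. By (C), it can be continued as long as $q_1\ge a_1$. It cannot reach $q_1=a_1$ above $J$, because $J$ contains no breakpoint. Hence the part of $\Omega$ above $J$ consists of disjoint arcs, each defined on all of $J$.

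On each of them $u$ is strictly increasing, and on $\gamma$ it changes its sign at $t^*$. This gives $\chi(s)\ge\nu$ for $s\ge t^*$ and $\chi(s)\le\nu-1$ for $s<t^*$.

Since $J$ contains no breakpoint, $q_2-a_2$ has a constant sign along $\gamma$. The function

$$\mu(s)=\ln\varphi'(s)-\tfrac12a_2s^2$$

is therefore convex or concave on $J$. By (2) and $0\le a_2\le R^{-2}$, we have $|\mu|\le\ln A+1$. Comparing $\mu'$ with difference quotients towards the ends of $J$ gives

$$|\mu'(s)|\le\frac{2(\ln A+1)}{\operatorname{dist}(s,\partial J)}.$$

Finally, $\varphi''/\varphi'=\mu'+a_2s$ and $|a_2s|\le1/R\le1/\operatorname{dist}(s,\partial J)$. Thus (1) holds with $H=\lceil2\ln A\rceil+3$. □

Note that $\varphi'$ may vary by a factor of $2^{O(b)}$, but only the logarithm of this factor enters $H$. It remains to compute $\chi$ exactly with finite precision. Let $\theta\ll\eta$.

**Lemma 6** *For one of the sets $\Lambda=\theta\,(\mathbb Z+\frac l{4K})$, $l=0,\dots,4K-1$, every query for $\varphi$ at $s\in\Lambda\cap J$ can be answered, given $\nu$, with one recursive call and $O(b\log^cb)$ further operations.*

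*Proof* Let $\omega\ll\theta$, and consider

$$E_1=\{z\in S:|q_1(z)-a_1|\le\omega\},\qquad E_2=\{z\in S:|u(z)|\le\omega\}.$$

We have $|q_1'|>\eta$ on $E_1$ and $u'\ge1/A$ on $E_2$. By (K1), $q_1$ takes each value at most $K$ times on $E_1$, and so does $u$ on $E_2$. By (3), the sets $t(E_1)$ and $t(E_2)$ thus have measure at most $2K\omega/\eta$ and $2K\omega A$, respectively. Together they are a union of at most $2K$ intervals, each shorter than $\theta/(4K)$. Each interval meets at most one of the $4K$ sets $\Lambda$, so some $\Lambda$ avoids them all.

Let $s\in\Lambda\cap J$. By (2), the points of $S$ above $s$ are $O(b)$-regular zeros of $(G,t-s)$. Compute a solution list for this system with an accuracy $\omega'\ll\omega$. Keep an entry $\tilde z$ if $\|\tilde z\|<R$ and the value $q_1(\tilde z)$, computed up to $\omega'$, exceeds $a_1$.

We claim that $\tilde z$ is kept if and only if its zero $z$ lies in $\Omega$. Points of the ball of radius $R$ with $q_1\ge1$ have distance at least $1/A$ from its boundary. If $z\in\Omega$, then $q_1(z)>a_1+\omega$ because $s\notin t(E_1)$, and $\tilde z$ is kept. Conversely, if $\tilde z$ is kept, then $\|z\|<R$ and $q_1(z)>a_1-\omega$. Hence $z\in S$, and $s\notin t(E_1)$ gives $z\in\Omega$.

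Since $s\notin t(E_2)$, the sign of $u(z)$ can be determined from $\tilde z$. This yields $\chi(s)$, and Lemma 5 tells whether $s\ge t^*$. Finally, $u/u'$ has a Lipschitz constant of $2^{O(b)}$ on balls of radius $2^{-O(b)}$ around points of $S$. We can therefore return $s-u(z)/u'(z)$ up to $\theta$ for each of the at most $K$ points $z\in\Omega$ above $s$. One of these points is $\gamma(s)$. □

### 5.3 The algorithm

For $k\ge1$, the following steps are carried out for every choice of $t$, $a_1$, and $a_2$.

---

(1) Compute the list $\mathcal T$, and set $\mathcal T'=\mathcal T$.

(2) For every choice of $\tilde\alpha,\tilde\beta\in\mathcal T$, of $\nu$, and of $\Lambda$, run the search of Lemma 2 with the queries of Lemma 6 and add the result to $\mathcal T'$. Abort a run if it exceeds the number of queries or the time allowed for correct choices.

(3) For every $\tau\in\mathcal T'$, compute a solution list for $(G,t-\tau)$ with accuracy $\eta$, and output the $x$-components of its entries.

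---

**Theorem 7** *For every $F\in\mathcal E(N,k,d,b)^N$, a solution list can be computed deterministically in time*

$$d^{(2N)^c}\cdot b\,(\log b)^{k+c}.$$

*Proof* By Lemma 3, it suffices to compute candidate lists. For $k=0$, we clear the positive denominators and apply (K3) to the finite set $\{F=0,\ \det DF\ne0\}$.

Let $k\ge1$, and let $x^*$ be a $b$-regular zero. For the correct choices, either $\mathcal T$ contains a $4\eta$-approximation of $t^*$, or the assumptions of Lemma 2 hold by Lemmas 5 and 6. In both cases some $\tau\in\mathcal T'$ satisfies $|\tau-t^*|\le4\eta$. By (C) and (2), the arc through $z^*$ has a point above $\tau$ which lies in $S$ and within $4A\eta$ of $z^*$. Its Jacobian determinant for $(G,t-\tau)$ has absolute value at least $1/A\ge\eta$, so it is listed in step (3). Since $(4A+1)\eta\le2^{-b}$, the output is a candidate list. Wrong choices only add further candidates.

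The number of choices is admissible. Since $H=O(b)$ and $\theta=2^{-O(b)}$, each search makes $O(\log b)$ queries. Including Lemma 3, the runtime therefore satisfies

$$T(N,k,d,b)\le C\log b\cdot\big(T(N+1,\,k-1,\,cNd,\,Cb)+b\log^cb\big)$$

with an admissible $C$. The depth of the recursion is $k\le2N$. Thus the dimension never exceeds $3N$, and the degree never exceeds $(3cN)^{2N}d$. Consequently, all constants on all levels, and also their product, are admissible with respect to the original $N$ and $d$. Each level contributes one factor $\log b$, which gives the stated bound. □

## 6 A bounding operation for factorable functions

### 6.1 Elementary polynomials

Minimizers may be degenerate, so Theorem 7 cannot be applied to the gradient directly. We add a small linear term, which we select by a variant of the lattice point estimate of Davenport (1951).

**Lemma 8** *Let $E\subset[0,\ell]^N$ be closed, and assume that every line parallel to an axis meets $E$ in at most $K$ intervals. Then the fraction of the grid $\{\ell/T,2\ell/T,\dots,\ell\}^N$ which lies in $E$ is at most $\operatorname{vol}(E)/\ell^N+NK/T$.*

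*Proof* An interval of length $\lambda$ contains at most $\lambda T/\ell+1$ grid points, which settles $N=1$. In general, take a uniformly random grid point and replace its coordinates one after the other by uniform random variables on $[0,\ell]$. Conditioning on the other coordinates shows that each replacement lowers the probability of $E$ by at most $K/T$. □

**Lemma 9** *Let $\Phi\in\mathcal E(N,k,d,b)$, and let $Z$ be a $b$-bit box. In time $O(b(\log b)^{k+c})$ one can compute $O(1)$ points of $Z$ with the following property. For some vector $v$ with $|v^Tz|\le2^{-b}$ on $Z$, every local minimizer of $\Phi(z)-v^Tz$ on $Z$ is within $2^{-b}$ of one of these points.*

*Within the same time bound, one can compute a point $\tilde z\in Z$ with $\Phi(\tilde z)\le\min_Z\Phi+2^{-b}$.*

*Proof* Let $\eta\ll\ell\ll2^{-b}$. For each face of $Z$ with a non-empty set $I$ of free coordinates, define

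$$E=\{v\in[0,\ell]^N:\ v_I=\nabla_I\Phi(z)\text{ for some } z \text{ in the face with }|\det\nabla_I^2\Phi(z)|\le\eta\}.$$

By the change of variables formula, $\operatorname{vol}(E)/\ell^N\le\eta\,(2^{b+1}/\ell)^N$.

A line in a direction $j\notin I$ meets $E$ in at most one interval. For $j\in I$, the intersection is the part in $[0,\ell]$ of the image under $\partial_j\Phi$ of a set as in (K1). It thus consists of at most $K=O(1)$ intervals. Let $T$ be an admissible power of two with $T>2NK3^N$. By Lemma 8, each $E$ contains less than a fraction $3^{-N}$ of the grid. There are at most $3^N$ faces, so some grid point $v$ lies in none of the sets $E$.

A local minimizer of $\Phi(z)-v^Tz$ lies in the relative interior of a face. It solves the $N$ equations which set $\partial_i\Phi=v_i$ for $i\in I$ and fix the other coordinates. By the choice of $v$, the Jacobian determinant of this system at the minimizer has absolute value greater than $\eta$. We apply Theorem 7 to these systems for all faces and all $T^N=O(1)$ grid points, and we project the results onto $Z$. This proves the first statement.

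For the second statement, use the first one with a larger parameter $b'=O(b)$. One of the points then has a value of at most $\min_Z\Phi+(2+A)2^{-b'}$, where $A=2^{O(b)}$ is a Lipschitz constant of $\Phi$ on $Z$. We select the best point by (K2). □

### 6.2 Factorable functions

As is usual in factorable programming, we introduce one variable for each operation. The resulting equations are then moved into the objective.

**Lemma 10** *Let $f$ be factorable of length $m$ and of size $L$ on $X$, and let $b\ge L$. One can construct a function $\Phi\in\mathcal E(N,k,6,b')$ and a $b'$-bit box $W$ with $N\le cm^2$, $k\le2m$, and $b'\le2^{cm^2}b$ such that*

$$f(x)-2^{-b}\le\min_{w\in W}\Phi(x,w)\le f(x)\quad\text{for all } x\in X. \tag{5}$$

*The construction takes time $2^{cm^2}b\log^cb$.*

*Proof* Express $\min$ and $\max$ by absolute values, and write $|a|=\sqrt{a\cdot a}$. The sine and cosine of $a/2^m$ are rational functions of $\tan(a/2^{m+1})$ with a denominator of at least one, and $m$ double angle steps give $\sin a$ and $\cos a$. By Definition 3(c), the tangent is only applied in $[-\frac12,\frac12]$. The new sequence has length $m'\le cm^2$. After replacing $L$ by $c(L+m)$, conditions (a) and (b) still hold.

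For each step after the first $n$, introduce a variable $y\in[-2^L,2^L]$, restricted to $y\ge0$ for square roots. Let $a$ and $a'$ be the variables of its operands. For $\ln$ and $\exp$, introduce two more variables $s,s'\in[0,2^L]$ and put $\rho=(1+s^2)\,r(s')$. Then $\ln\rho=\ln(1+s^2)-\ln(1+s'^2)$ is an elementary polynomial. We use the following residuals.

| Step | Residuals |
|---|---|
| constant $v$ | $y-v$ |
| $a\circ a'$ with $\circ\in\{+,-,\times\}$ | $y-(a\circ a')$ |
| $a/a'$ | $ya'-a$ |
| $\sqrt a$ | $y^2-a$ |
| $\arctan a$ | $y-\arctan a$ |
| $\tan a$ | $a-\arctan y$ |
| $\ln a$ | $\rho-a$ and $y-\ln\rho$ |
| $\exp a$ | $\rho-y$ and $a-\ln\rho$ |

Let $W$ be the box of all new variables. Since $\rho$ attains every value in $[2^{-L},2^L]$, for each $x\in X$ the true intermediate values extend to a point of $W$ at which all residuals vanish.

Conversely, suppose that the residuals of a step and the errors of its operands are at most $e\le1$. We claim that $y$ differs from its true value $y_0$ by at most $2^{cL}\sqrt e$. This is immediate for constants, $+$, $-$, $\times$, and $\arctan$. For a quotient with true operands $a_0,a_0'$, we have

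$$|y-y_0|\,|a_0'|=|ya_0'-a_0|\le(2^L+2)e\qquad\text{and}\qquad|a_0'|\ge2^{-L}.$$

For a square root, $|y-y_0|^2\le|y^2-y_0^2|\le2e$. For the tangent, we use $\arctan'\ge2^{-2L-1}$ on $[-2^L,2^L]$. For $\ln$ and $\exp$, both $\rho$ and the true value it represents lie in $[2^{-2L-1},2^{2L+1}]$, where $\ln$ is bi-Lipschitz with constant $2^{2L+1}$. This proves the claim.

By induction, if all residuals are at most $\eta$, then the variable $y_f$ of the last step satisfies

$$|y_f-f(x)|\le2^{2cL}\eta^{2^{-m'}},$$

provided that the right hand side is at most one. Let $\eta$ be the largest power of two for which it is at most $2^{-b}$, and define

$$\Phi=y_f+2^{L+1}\eta^{-2}\sum(\text{residual})^2 .$$

The true values give the upper bound in (5). If all residuals are at most $\eta$ in absolute value, then $\Phi\ge y_f\ge f(x)-2^{-b}$. Otherwise $\Phi\ge2^L\ge f(x)$. □

We can now state the main result.

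**Theorem 11** *Let $f$ be factorable of length $m$ and of size $L$ on the box $X$, let $0<\varepsilon<1$, and put $B=L+\lceil\log(1/\varepsilon)\rceil$.*

*Then a rational point $P\in X$ and a rational number $LB$ with*

$$LB\le\min_{x\in X}f(x)\le f(P)\le LB+\varepsilon$$

*can be computed deterministically in time*

$$2^{m^{O(1)}}\,B\,(\log B)^{2m+c}\ \le\ 2^{m^{O(1)}}\,B^{1+o(1)},$$

*where the implied constants are absolute and the $o(1)$ term depends only on $B$.*

*Proof* Put $b=B+2$ and take $\Phi$ from Lemma 10. Lemma 9 yields a point $(P,w)\in X\times W$ which minimizes $\Phi$ up to $2^{-b}$. Let $\tilde\Phi$ approximate $\Phi(P,w)$ up to $2^{-b}$, and set $LB=\tilde\Phi-2\cdot2^{-b}$. By (5),

$$LB\le\min\Phi\le\min f\qquad\text{and}\qquad f(P)\le\Phi(P,w)+2^{-b}\le LB+4\cdot2^{-b}\le LB+\varepsilon .$$

For $N\le cm^2$ and $d=6$, admissible constants are at most $2^{m^{O(1)}}$. This gives the first time bound. The second one follows from $(\log B)^{2m}\le2^{m^2}\,2^{(\log\log B)^2}$. □

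**Corollary 12** *Let $f$ be as in Theorem 11. For every $p\in\mathbb N$ there is a bounding operation on the dyadic subboxes of positive diameter which has the rate of convergence $p$ with the constant $C=1$. On an $L'$-bit box with $L'\ge L$, it takes time $2^{m^{O(1)}}(pL')^{1+o(1)}$.*

*Proof* Apply Theorem 11 on $Y$ with $\varepsilon=2^{-pL'}\le\delta(Y)^p$. □

**Corollary 13** *In the setting of Theorem 11, consider constraints $g_j(x)\le0$, where the $g_j$ are members of the sequence defining $f$. In time $2^{m^{O(1)}}B^{1+o(1)}$ one can either detect that no point of $X$ is feasible, or compute a lower bound $LB$ for $f$ on the feasible set and a point $P\in X$ with $f(P)\le LB+\varepsilon$ and $g_j(P)\le\varepsilon$ for all $j$.*

*Proof* Let $g=\max\{0,g_1,g_2,\dots\}$. Apply Theorem 11 to $f+2^{B+2}g$, which has length at most $cm$ and size at most $cB$. Then $LB$ is a lower bound for $f$ on the feasible set. If $LB>2^L$, this set is empty. Otherwise $0\le2^{B+2}g(P)\le LB+\varepsilon-f(P)\le2^{L+2}$, which gives both inequalities. □

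The exponent of $B$ in Theorem 11 cannot be smaller than one, since a rational $\varepsilon$-approximation of $\sqrt2$ has $\Omega(\log(1/\varepsilon))$ bits. The dependence on $m$ cannot be polynomial unless P = NP, since quadratic programming over a box is included. The next example shows that a restriction like Definition 3(c) is needed as well.

*Example 2* For positive integers $\alpha,\beta,\gamma$, it is NP-complete to decide whether $\alpha x_1^2+\beta x_2=\gamma$ has a solution in non-negative integers, see Manders and Adleman (1978). On $X=[0,\gamma]^2$ consider

$$f(x)=|\alpha x_1^2+\beta x_2-\gamma|+(2\alpha\gamma+\beta)\big(|\sin\pi x_1|+|\sin\pi x_2|\big),\qquad\pi=4\arctan1 .$$

Since $|\sin\pi s|\ge2\operatorname{dist}(s,\mathbb Z)$, rounding $x$ to a nearest integer point does not increase $f$. The minimum is therefore $0$ if a solution exists and at least $1$ otherwise. The length of $f$ is fixed, and (a) and (b) hold with $L\le c\log(2\alpha\beta\gamma)$. Without (c), the problem is thus NP-hard for fixed $m$ and $\varepsilon=1/2$.

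## 7 Min-max problems

Let $Q_1,\dots,Q_n\in\{\min,\max\}$. Define the ***value functions*** by $V_n=f$ and

$$V_{j-1}(x_1,\dots,x_{j-1})=\underset{x_j\in X_j}{Q_j}\ V_j(x_1,\dots,x_j).$$

We want to compute the number $V_0$. By (5), we may replace $f$ by $\Phi$ and append minimizations over $w$, which changes every value function by at most $2^{-b}$. We therefore first consider $\Phi\in\mathcal E(N,k,d,b)$ on a $b$-bit box. The functions $V_j$ are then defined and locally Lipschitz on all of $\mathbb R^j$.

In this section, the constants in $O(\cdot)$ and $\ll$ may be arbitrary computable functions of $N$ and $d$. We need one more known result.

**(K4)** The real field with $\arctan s$ and $\ln(1+s^2)$ is o-minimal (Wilkie 1999). In particular, definable functions of one variable are piecewise $C^1$. The number of connected components of a set defined by a first order formula has a bound which is computable from the formula and independent of its real parameters (Berarducci and Servi 2004).

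**Definition 7** A point $z$ of a box $Z$ is ***stationary*** for $\Psi$ if $\partial_i\Psi(z)=0$ whenever $z_i$ lies in the interior of $Z_i$. In this case $\Psi(z)$ is a ***stationary value***.

**Lemma 14** *Let $\Psi\in\mathcal E(N,k,d,b)$, and let $Z$ be a $b$-bit box. In time $O(b(\log b)^{k+c})$ one can compute $O(1)$ numbers which include a $2^{-b}$-approximation of every stationary value.*

*Proof* We treat each face $Z'$ separately. Let $I$ be its set of free coordinates, let $\eta\ll2^{-b}$, and put

$$h=\|\nabla_I\Psi\|^2,\qquad D=\{z\in Z':h(z)\le\eta^2\}.$$

We begin with a quantitative Sard estimate of a familiar type, cf. Yomdin and Comte (2004). For $a\in\Psi(D)$, let $\zeta(a)$ be the lexicographically smallest point of $D$ with $\Psi=a$. By (K4), $\zeta$ is piecewise $C^1$, and the level sets of its coordinates have at most $K=O(1)$ components. Hence $\int|\zeta_i'(a)|\,da\le2^{b+1}K$. Differentiating $\Psi(\zeta(a))=a$ gives $1\le\eta\sum_i|\zeta_i'(a)|$ almost everywhere. Thus $\Psi(D)$ has measure at most $2^{b+1}NK\eta$, and $\Psi$ varies by at most this amount on each component of $D$.

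Now let $z$ be a stationary point in the relative interior of $Z'$, so that $h(z)=0$. Let $D_0$ be its component in $D$. Apply Lemma 9 to $h$ on $Z'$ with accuracy at most $\eta^2/4$, and let $v$ be the corresponding vector. A minimizer $\hat z$ of $h(\cdot)-v^T(\cdot)$ on the compact set $D_0$ satisfies $h(\hat z)\le\eta^2/2$. A neighbourhood of $\hat z$ in $Z'$ therefore lies in $D_0$, so $\hat z$ is a local minimizer on $Z'$ and is approximated by a computed point. The value of $\Psi$ at this point is within $2^{O(b)}\eta$ of $\Psi(z)$. We output approximations of all these values. □

Next we show that $V_0$ is a stationary value of one smooth function. Put $\Psi_N=\Phi$ and, for $x\in\mathbb R^{j-1}$,

$$\Psi_{j-1}(x;z)=\sum_{l=0}^N\lambda_l\,\Psi_j(x,s_l;z_l),\qquad\lambda_0=1-\lambda_1-\dots-\lambda_N .$$

Here $z$ consists of $\lambda_1,\dots,\lambda_N\in[0,1]$, of $s_0,\dots,s_N\in X_j$, and of $N+1$ independent copies $z_l$ of the auxiliary variables of $\Psi_j$. Then $\Psi_0$ is an elementary polynomial of degree at most $d+N$ on a box of dimension $O(1)$.

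**Lemma 15** *The number $V_0$ is a stationary value of $\Psi_0$.*

*Proof* Let $\partial$ denote the generalized gradient of Clarke (1983). We prove the following by downward induction on $j$. For all $x\in\mathbb R^j$ and $\xi\in\partial V_j(x)$, there is a stationary point $z$ of $\Psi_j(x;\cdot)$ with

$$\Psi_j(x;z)=V_j(x)\qquad\text{and}\qquad\nabla_x\Psi_j(x;z)=\xi .$$

This is trivial for $j=N$, and the case $j=0$ is the lemma.

For $x\in\mathbb R^{j-1}$, let $M(x)$ be the set of all $\xi$ for which there are $s\in X_j$ and $\zeta\in\mathbb R$ with

$$V_j(x,s)=V_{j-1}(x),\qquad(\xi,\zeta)\in\partial V_j(x,s),\qquad\zeta=0\ \text{ if } s \text{ is interior to } X_j .$$

We claim that $\partial V_{j-1}(x)\subset\operatorname{conv}M(x)$. By symmetry, let $Q_j=\min$. First suppose that $V_{j-1}$ is differentiable at $x$, and let $s$ be a minimizer. For every direction $(e,e')$ tangent to $\mathbb R^{j-1}\times X_j$ at $(x,s)$, the generalized directional derivative of $V_j$ is at least $\nabla V_{j-1}(x)^Te$. This derivative is the support function of $\partial V_j(x,s)$. By separation, some $(\xi,\zeta)\in\partial V_j(x,s)$ satisfies

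$$(\xi-\nabla V_{j-1}(x))^Te+\zeta e'\ge0$$

for all these directions. Hence $\nabla V_{j-1}(x)\in M(x)$. Since $\partial V_j$ is locally bounded and has a closed graph, $M$ has a closed graph. The claim follows because $\partial V_{j-1}(x)$ is the convex hull of limits of gradients.

By Carathéodory's theorem, any $\xi\in\partial V_{j-1}(x)$ is a convex combination $\sum_{l=0}^N\lambda_l\xi_l$ with $\xi_l\in M(x)$. Take the corresponding $s_l$ and $\zeta_l$, and choose $z_l$ by the induction hypothesis. All values $\Psi_j(x,s_l;z_l)$ equal $V_{j-1}(x)$. Hence $\Psi_{j-1}$ has this value, and its derivatives with respect to $\lambda_1,\dots,\lambda_N$ vanish. Its derivatives with respect to $s_l$ and $z_l$ are $\lambda_l\zeta_l$ and $\lambda_l\nabla_z\Psi_j$, which vanish in all interior coordinates. Finally, its gradient with respect to $x$ is $\xi$. □

We thus obtain a short list containing an approximation of $V_0$. It remains to identify the right entry.

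**Theorem 16** *Let $f$, $X$, $m$, $\varepsilon$, and $B$ be as in Theorem 11, and let $Q_1,\dots,Q_n\in\{\min,\max\}$.*

*Then an $\varepsilon$-approximation of $V_0$ and a point $P\in X$ with*

$$|V_j(P_1,\dots,P_j)-V_0|\le\varepsilon\quad\text{for } j=1,\dots,n$$

*can be computed deterministically in time $C(m)\,B^{1+o(1)}$, where $C$ is a computable function and the $o(1)$ term depends only on $B$.*

*Proof* By Lemma 10, it suffices to find such a point $P$ for $\Phi$ with accuracy $2^{-b}$. The value $\Phi(P)$ then approximates $V_0$. We use induction on the number of intervals $X_j$ which are not single points. If there are none, nothing has to be done. Otherwise let $X_j$ be the first one. Changing signs if necessary, we assume $Q_j=\max$.

Let $U(s)$ be the value of $V_j$ for $x_j=s$, the earlier coordinates being fixed. It has a Lipschitz constant of $2^{O(b)}$ on $X_j$. The function

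$$\phi(a)=\max_{s\in X_j}\,\big(U(s)+as\big)$$

is convex, and $\phi(a)$ is the min-max value of $\Phi+ax_j$. For any $O(b)$-bit number $a$, Lemmas 14 and 15 therefore give $O(1)$ candidates for $\phi(a)$ with any prescribed accuracy $2^{-O(b)}$.

Let $\theta\ll\eta\ll2^{-b}$, and define $\Delta(a)=(\phi(a+\theta)-\phi(a))/\theta\in X_j$. Every maximizer $s_a$ in the definition of $\phi(a)$ is a subgradient of $\phi$ at $a$. Hence, for $0\le a\le\eta$,

$$\Delta(a-\theta)\le s_a\le\Delta(a)\qquad\text{and}\qquad U(s_a)\ge V_0-2^{b+1}\eta .$$

Moreover,

$$\int_0^\eta\big(\Delta(a)-\Delta(a-\theta)\big)\,da=\int_{\eta-\theta}^\eta\Delta(a)\,da-\int_{-\theta}^0\Delta(a)\,da\le2^{b+1}\theta .$$

The set of all $a\in[0,\eta]$ with $\Delta(a)-\Delta(a-\theta)\ge\eta$ thus has measure at most $2^{b+1}\theta/\eta$. By (K4), it has at most $K=O(1)$ components, where we take $K$ to be a power of two. It therefore misses one of the numbers $a=l\eta/K$, $l=0,\dots,K$. For this $a$ we have $|\Delta(a)-s_a|\le\eta$.

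For each of these $K+1$ numbers, compute the candidates for $\phi(a)$ and $\phi(a+\theta)$ with accuracy $\theta\eta$. Form all difference quotients and project them onto $X_j$. This gives $O(1)$ numbers $s$. One of them is within $3\eta$ of some $s_a$ and hence satisfies $U(s)\ge V_0-e$, where $e=2^{-b-3}$.

For each $s$, solve the problem with $X_j=\{s\}$ by induction with accuracy $e$, and evaluate $\Phi$ at the resulting point up to $e$. This determines $U(s)$ up to $2e$. The point $P$ with the largest computed value satisfies $U(P_j)\ge V_0-5e$, and all value functions at $P$ are within $6e<2^{-b}$ of $V_0$.

Each of the at most $N$ levels multiplies the precision and the number of subproblems by a computable constant. The total time is thus at most $C\,b\,(\log b)^C$ with a computable $C$, and we conclude as in Theorem 11. □

## 8 Conclusions

We have studied the total runtime of global optimization for factorable functions. With Taylor bounds of any rate of convergence, the dimension appears in the exponent of $1/\varepsilon$ or of $\log(1/\varepsilon)$ in the worst case. This is not inherent in the problem. Under the magnitude conditions of Definition 3, factorable problems of fixed length can be solved in time almost linear in the number of digits of the data and of the answer. The bound is uniform in the data, and it covers non-smooth objectives, degenerate or non-isolated minimizers, constraints with a tolerance, and min-max problems.

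The result has two limitations. The length $m$ counts the whole formula, so in a location problem it grows with the number of demand points. Moreover, the algorithm enumerates all choices permitted by Khovanskii's bound and is not meant to be implemented as it stands.

Two questions for further research suggest themselves. The first is whether the factor $2^{m^{O(1)}}$ can be reduced to $2^{O(m\log m)}$. The second is whether the counting argument of Lemma 5 leads to a useful discarding test for branch-and-bound methods in flat valleys of the objective.
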